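\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Projection dimension versus ensemble size\\ in compressive classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
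\maketitle

\begin{abstract}
Reeve and Kab\'an showed that a vote of classifiers trained on $k$-dimensional random projections is nearly minimax optimal under margin and moment conditions, provided that $k$ grows as a certain power of the sample size. The term of their bound that forces this growth does not decrease with the ensemble size $m$. We prove that this is a limitation of voting itself. For arbitrary independent linear projections, arbitrary base learners, real-valued votes, selection of projections within groups and any voting threshold, the term can be reduced by at most a power of $\log(mn)$, where $n$ is the sample size. This determines, up to such factors, the best worst-case excess risk of a voting ensemble for all $n$, $k$ and $m$. In particular, a polynomial saving in the projection dimension requires $\exp(n^{\Omega(1)})$ members. Conversely, a stretched-exponential number of one-dimensional projections attains the minimax rate with no logarithmic loss. The lower bound rests on a structure theorem for independent random subspaces and on counting the sign changes of the vote as the sample is rotated.
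\end{abstract}

\section{Introduction}

A compressive ensemble draws $m$ random linear maps from $\R^d$ to $\R^k$, trains one predictor on each compressed copy of the sample, and lets the predictors vote. Examples include the random subspace method \citep{ho}, averages of randomly projected discriminants \citep{durrant} and the random-projection ensemble classifier \citep{cs}. The members can be trained in parallel, and none of them handles more than $k$ features. It is therefore natural to ask how small $k$ can be.

\citet{rk} studied a class of classification problems described by a geometric margin exponent $\gamma$, a moment exponent $\rho$ and a noise exponent $\alpha$. Put
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\gamma\rho}{\gamma+\rho},\qquad k_n:=n^{\frac{2}{2+\kappa(2-\alpha)}}.
\end{equation}
When the Bayes classifier is linear, their bound for the majority vote of compressed empirical risk minimisers is, apart from logarithms,
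\begin{equation}\label{eq:rk}
k^{-\kappa/2}+(k/n)^{\frac1{2-\alpha}}+1/m .
\end{equation}
For $k\approx k_n$ and large $m$ this meets their minimax lower bound, which has order $k_n^{-\kappa/2}$.

The first term of \eqref{eq:rk} comes from their \emph{compressibility function}, the expected approximation error of a single member. One may suspect that it is far too pessimistic for a large ensemble. It arises from bounding the excess risk of the vote by twice the average excess risk of the members, so the argument cannot detect any benefit from combining weak members. Moreover, the ensemble as a whole holds $km$ measurements of each point. Stacking $\lceil k_n\rceil$ one-dimensional Gaussian projections already gives enough information for a nearly optimal classifier. Could better base learners, weighted votes or a careful selection of projections recover this information?

To our knowledge, earlier results do not decide the question. \citet{kaban} and \citet{lopes} study how quickly a finite ensemble approaches its infinite counterpart. \citet{cs} give upper bounds in terms of the performance of a single projection. Lower bounds on the dimension of an embedding, such as those of \citet{bes} and \citet{bhkr}, concern one representation followed by a linear classifier. Limits obtained by stacking the projections, as in the work of \citet{sao} on distance recovery, depend on the product $km$ and say nothing once $m$ is a large enough power of $n$.

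The closest work in spirit is that of \citet{df}, who use distributions with matching moments to show that non-adaptive statistical queries cannot efficiently learn large-margin halfspaces. Our construction also matches moments. However, a statistical query averages a function of one example, whereas each of our members applies an arbitrary function to a compression of the entire sample, and all members share that sample. We must also control the sign of a statistic, which its mean and variance do not determine. The latter difficulty arises for polynomial threshold tests, and \citet{dklp} overcame it for non-Gaussian component analysis by a different method.

\subsection{Overview of contributions}

\begin{itemize}
\item Every voting ensemble has worst-case excess risk at least $c\,k^{-\kappa/2}/\log^{2+6\kappa}(mn)$ (Theorem~\ref{thm:lower}). The result holds for all base learners and all laws of the projections. It covers both the algorithm of \citet{rk} and that of \citet{cs}, including the selection step and the data-driven threshold of the latter.
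\item Selecting the best of $m$ Gaussian projections replaces $k^{-\kappa/2}$ by $(k+\log m)^{-\kappa/2}$ (Theorem~\ref{thm:upper}). Thus some power of $\log m$ must appear in the lower bound. Taking $k=1$ also shows that the minimax lower bound of \citet{rk} is sharp up to a constant.
\item The two results give the optimal risk of a voting ensemble up to a power of $\log(mn)$ (Corollary~\ref{cor}). Ensembles of polynomial size need $k\geq k_n$, up to logarithms, to be nearly optimal. Stretched-exponential size is necessary and sufficient for a polynomially smaller $k$.
\item To handle arbitrary projections we show that independent random subspaces are quantitatively linearly independent modulo a fixed subspace of bounded dimension (Proposition~\ref{prop:subspaces}).
\end{itemize}

\section{Problem setting}

Let $P$ be a distribution on $\R^d\times\{-1,+1\}$ with marginal $P_X$, regression function $\eta(x)=P(Y=1\mid X=x)$ and Bayes classifier $\phi^*$. The excess risk of a classifier $\phi$ is
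\[
\Ex_P(\phi)=\int|2\eta-1|\,\one\{\phi\neq\phi^*\}\,dP_X .
\]
The sample $\D=((X_j,Y_j))_{j\in[n]}$ has law $P^{\otimes n}$, and for a matrix $A$ we put $A(\D)=((AX_j,Y_j))_{j\in[n]}$. We write $\log_+x=\max\{\log x,1\}$ and $\ell=\log_+m$, and take $\sgn(0)=1$. All maps are assumed measurable.

\subsection{The class of distributions}

The following is Definition 1 of \citet{rk}. As in their minimax lower bound we take $C_{\mathrm G}\geq2^{\gamma/2}$.

\begin{defn}[Margin and moment class]
Let $\Gamma$ consist of $\gamma,\rho>0$, $\alpha\in[0,1)$, $C_{\mathrm G}\geq 2^{\gamma/2}$ and $C_{\mathrm M},C_{\mathrm T}\geq1$, and let $\theta\in[0,1]$. We write $P\in\Pc(\Gamma,\theta)$ if the following hold.
\begin{enumerate}[label=(\roman*)]
\item There are a unit vector $w_\circ$ and $t_\circ\in\R$ such that $\phi_\circ(x)=\sgn(w_\circ^\top x-t_\circ)$ has $\Ex_P(\phi_\circ)\leq\theta$, and $\int_{|w_\circ^\top x-t_\circ|\leq\xi}|2\eta-1|\,dP_X\leq C_{\mathrm G}\xi^\gamma$ for all $\xi>0$.
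\item $\int_{\|x\|>t}|2\eta-1|\,dP_X\leq C_{\mathrm M}t^{-\rho}$ for all $t>0$.
\item $P_X(|2\eta-1|\leq\epsilon)\leq C_{\mathrm T}\epsilon^{\alpha/(1-\alpha)}$ for all $\epsilon\in(0,1)$.
\end{enumerate}
\end{defn}

Theorem 5 of \citet{rk} states that for $d\geq n$ every learning rule $\hat\phi$ satisfies
\begin{equation}\label{eq:minimax}
\sup_{P\in\Pc(\Gamma,\theta)}\E\,\Ex_P(\hat\phi)\geq c\,(k_n^{-\kappa/2}+\theta),
\end{equation}
with $c>0$ depending only on $\Gamma$. Its proof, by Assouad's lemma, applies equally to randomised rules.

\subsection{Voting ensembles}

\begin{defn}[Voting ensemble]\label{def:ens}
A $(k,m)$-voting ensemble is a learning rule of the following form.
\begin{enumerate}
\item Draw independent random matrices $A_1,\ldots,A_m\in\R^{k\times d}$, independently of $\D$. Their laws may differ.
\item From $A_i$ and $A_i(\D)$, member $i$ computes a score $\pi_i\in\R$ and a function $\hat f_i:\R^k\to\R$.
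\item The members are divided in advance into groups $I_1,\ldots,I_B$. The winner $i(b)$ of group $I_b$ is its member with the highest score, with ties going to the larger index.
\item Choose a threshold $\tau\in\R$ using $\D$ and $A_1,\ldots,A_m$ in any way, and output
\[
\hat\phi(x)=\sgn(\hat S(x)-\tau),\qquad \hat S(x)=\sum_{b\in[B]}\hat f_{i(b)}(A_{i(b)}x).
\]
\end{enumerate}
Steps 2 and 4 may use a common random seed, independent of $\D$ and the matrices. The members are \emph{blind} if step 2 uses $A_i$ only through $A_i(\D)$.
\end{defn}

\begin{example}[Majority and weighted votes]
Groups of size one and $\tau=0$ give Algorithm 1 of \citet{rk} with linear compressors. They also give random subspace voting, averages of real-valued discriminants, and votes in which each member sets its own weight. The weights need not be bounded.
\end{example}

\begin{example}[Selected projections]
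For a given base classifier and projection dimension, the method of \citet{cs} uses groups of equal size, scores equal to minus an estimate of the test error, and a threshold fitted to the data.
\end{example}

\section{The trade-off between dimension and ensemble size}

\subsection{Main lower bound}

\begin{theorem}[Lower bound for voting ensembles]\label{thm:lower}
There are a constant $c>0$, depending only on $\Gamma$, and a function $d_0:\N^2\to\N$ with the following property. Let $n,k,m\in\N$ and suppose that either
\begin{enumerate}[label=(\Alph*)]
\item $d\geq d_0(k,m)$ and the laws of $A_1,\ldots,A_m$ are arbitrary, or
\item $d\geq100n$, the matrices have independent $N(0,1)$ entries, and the members are blind.
\end{enumerate}
Then there are $P^{+},P^{-}\in\Pc(\Gamma,0)$ such that every $(k,m)$-voting ensemble of this kind, with the given laws of the matrices, satisfies
\[
\max_{P\in\{P^+,P^-\}}\E\,\Ex_P(\hat\phi)\;\geq\;\frac{c\,k^{-\kappa/2}}{\log_+^{2+6\kappa}(mn)}.
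\]
\end{theorem}

The two distributions have no label noise, and the base learners may be designed with full knowledge of the pair. The proof, given in Section~\ref{sec:proof}, remains valid if $\tau$ is chosen by an oracle that knows $P$. The function $d_0$ that we obtain is exponential in $km$. Case (B) shows that for Gaussian projections the obstruction is already present in dimension $O(n)$, however large the ensemble.

\subsection{An upper bound by selection}

Consider the ensemble with $N(0,1)$ matrices, a single group and $\tau=0$. Let $\hat f_i$ minimise the empirical zero-one risk on $A_i(\D)$ over affine classifiers on $\R^k$, and let $\pi_i$ be minus that risk. Call its output $\hat\phi_{\mathrm{sel}}$.

\begin{theorem}[Upper bound for selection]\label{thm:upper}
There is a constant $C$, depending only on $\Gamma$, such that for all $d,n,k,m\in\N$, $\theta\in[0,1]$ and $P\in\Pc(\Gamma,\theta)$,
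\[
\E\,\Ex_P(\hat\phi_{\mathrm{sel}})\leq C\left\{(k+\log m)^{-\kappa/2}+\left(\frac{k\log_+n+\log m}{n}\right)^{\frac1{2-\alpha}}+\theta\right\}.
\]
For $k=1$ and $m=\lceil e^{k_n}\rceil$ the right-hand side has order $k_n^{-\kappa/2}+\theta$, matching \eqref{eq:minimax}.
\end{theorem}

The statistical price $\log m$ of selection was noted by \citet[Section 4.1]{cs}. The gain in approximation comes from a Gaussian vector that happens to correlate well with $w_\circ$, much as in the PAC-Bayesian margin analysis of \citet{lst}.

\begin{proof}
Given the matrices, $\hat\phi_{\mathrm{sel}}$ minimises the empirical risk over the class $\mathcal H$ of all maps $x\mapsto\sgn(z^\top A_ix-t)$ with $i\in[m]$. This class induces at most $m(2n+1)^{k+1}$ labellings of $2n$ points. Put $\epsilon=(k\log_+n+\log m+\log(8/\delta))/n$. We apply the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{bbl} to the events $\{\phi(X)\neq Y=\phi^*(X)\}$ and $\{\phi(X)=Y\neq\phi^*(X)\}$. With probability at least $1-\delta$, the empirical and true excess risks of every $\phi\in\mathcal H$ then differ by at most
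\[
C\bigl(\sqrt{P_X(\phi\neq\phi^*)\,\epsilon}+\epsilon\bigr).
\]
The noise condition gives $P_X(\phi\neq\phi^*)\leq C\Ex_P(\phi)^\alpha$ \citep[Proposition 1]{tsybakov}. For $\epsilon\leq1$, Young's inequality therefore bounds the display by $\Ex_P(\phi)/2+C\epsilon^{1/(2-\alpha)}$. Hence
\[
\Ex_P(\hat\phi_{\mathrm{sel}})\leq3\inf_{\mathcal H}\Ex_P+C\epsilon^{\frac1{2-\alpha}},
\]
and this is trivial for $\epsilon>1$. After integrating over $\delta$ it remains to bound $\E\inf_{\mathcal H}\Ex_P$.

Splitting according to whether $\|x\|\leq u^{-\gamma/(\gamma+\rho)}$ gives, for every $u>0$,
\begin{equation}\label{eq:cone}
\int_{|w_\circ^\top x-t_\circ|\leq u\|x\|}|2\eta-1|\,dP_X\leq(C_{\mathrm G}+C_{\mathrm M})u^\kappa .
\end{equation}
Let $i$ maximise $\|A_iw_\circ\|^2$ and let $K$ be the maximum. Given $A_1w_\circ,\ldots,A_mw_\circ$, the variable $(A_iw_\circ)^\top A_ix/K$ is normal with mean $w_\circ^\top x$ and variance at most $\|x\|^2/K$. Thresholding it at $t_\circ$ defines an element of $\mathcal H$. By \eqref{eq:cone} and Fubini's theorem,
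\[
\E\inf_{\mathcal H}\Ex_P\leq\theta+C\,\E\min\{1,K^{-\kappa/2}\}.
\]
The chi-squared lower tail gives $\Prob(K\leq k/2)\leq e^{-k/16}$. Looking only at first coordinates gives $\Prob(K\leq\log m)\leq(1-cm^{-3/4})^m\leq e^{-cm^{1/4}}$. Using the first bound if $k\geq\log m$ and the second otherwise, we get $\Prob(4K\leq k+\log m)\leq e^{-c(k+\log m)}$. The result follows.
\end{proof}

\subsection{The optimal risk of a voting ensemble}

Let $\mathfrak M(n,k,m)=\sup_d\inf_{\hat\phi}\sup_{P\in\Pc(\Gamma,0)}\E\,\Ex_P(\hat\phi)$, where the infimum runs over $(k,m)$-voting ensembles on $\R^d$.

\begin{corollary}\label{cor}
The following hold, with $c,C$ depending only on $\Gamma$.
\begin{enumerate}[label=(\alph*)]
\item For all $n,k,m\in\N$,
\[
\frac{c\,\min\{k,k_n\}^{-\kappa/2}}{\log_+^{2+6\kappa}(mn)}\leq\mathfrak M(n,k,m)\leq C\min\{k,k_n\}^{-\kappa/2}\log_+n .
\]
\item For all $\epsilon,a>0$ there is $\epsilon'>0$ such that, for large $n$, if $k\leq k_n^{1-\epsilon}$ and $\mathfrak M(n,k,m)\leq k_n^{-\kappa/2}\log^an$, then $m\geq\exp(n^{\epsilon'})$.
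\item If $m\geq e^{k_n}$, then $c\,k_n^{-\kappa/2}\leq\mathfrak M(n,k,m)\leq Ck_n^{-\kappa/2}$ for every $k\geq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} and \eqref{eq:minimax}. An ensemble may ignore coordinates and members, so $\mathfrak M$ is non-increasing in $k$ and $m$. The upper bounds thus follow from Theorem~\ref{thm:upper} with parameters $(\min\{k,\lceil k_n\rceil\},1)$ and $(1,\lceil e^{k_n}\rceil)$. Part (b) is a rearrangement of (a).
\end{proof}

\section{Proof of the main lower bound}\label{sec:proof}

Our hard distributions consist of a signal along a direction $w$, a binary tag, and high-dimensional Gaussian noise. In Section~\ref{sec:noise} we choose $w$ so that each member sees the signal through its own independent noise, at a level of about $k^{-1/2}$. The signal is a function of an angle, which lies on one of two interlaced lattices on the circle. In Section~\ref{sec:lattice} we show that a vote cannot reliably tell these lattices apart. Section~\ref{sec:complete} shows that an accurate classifier would have to do so.

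\subsection{Each member has private noise}\label{sec:noise}

Projections with an arbitrary law can have strongly overlapping row spaces, and then noise can cancel between members. The next proposition confines the overlap to a fixed subspace, which the signal will avoid. It is a metric and probabilistic relative of the sunflower lemma for subspaces over finite fields \citep[see][]{ik}.

\begin{prop}[Independent random subspaces]\label{prop:subspaces}
Let $W_1,\ldots,W_m$ be independent random subspaces of $\R^d$ of dimension at most $k$. There is a deterministic subspace $F$, with dimension bounded in terms of $k$ and $m$ alone, such that with probability at least $7/8$,
\[
\sum_{i\in[m]}\dist(x_i,F)^2\leq16\Bigl\|\sum_{i\in[m]}x_i\Bigr\|^2\qquad\text{for all }x_1\in W_1,\ldots,x_m\in W_m.
\]
\end{prop}

We first prove a deterministic lemma, by a net argument of the kind used for coresets \citep{ahv}.

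\begin{lemma}\label{lem:core}
Let $W,U_0,\ldots,U_N$ be subspaces of $\R^d$ with $\dim W\leq q$. There is a set $\mathcal G$ of at most $q+5^q$ indices such that $\dist(x,\sum_{g'\in\mathcal G}U_{g'})\leq2\dist(x,U_g)$ for all $x\in W$ and all $g$.
\end{lemma}

\begin{proof}
The space $W'=\sum_g(W\cap U_g)$ is spanned by at most $q$ of its summands. Put their indices in $\mathcal G$. Let $\Pi$ be the orthogonal projection of $W$ onto the orthogonal complement of $W'$ in $W$, and set $K_g=\Pi\{x\in W:\dist(x,U_g)\leq1\}$. Each $K_g$ is a compact, convex, symmetric neighbourhood of zero in $\Pi W$, so the convex hull $K$ of $\bigcup_gK_g$ is the unit ball of a norm. Take a maximal $1/2$-separated subset of $\bigcup_gK_g$ in this norm. By comparing volumes, it has at most $5^q$ points. For each of them, add to $\mathcal G$ the index of one $K_g$ containing it.

The seminorm $p(x)=\dist(x,\sum_{g\in\mathcal G}U_g)$ on $W$ vanishes on $W'$, so $p=p\circ\Pi$, and $p\leq1$ at each chosen point. Its maximum $p^*$ on $K$ is attained in $\bigcup_gK_g$, so $p^*\leq1+p^*/2$. Thus $p(x)\leq2$ whenever $\dist(x,U_g)\leq1$, and the claim follows by homogeneity.
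\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:subspaces}]
Let $N=2^{m+3}(mk+5^{mk})$. Put $W_i^0=W_i$, take independent copies $(W_i^g)_{i\in[m]}$ of the whole family for $g\in[N]$, and let $F$ be the span of all $W_i^g$ with $g\geq1$. Then $\dim F\leq Nmk$.

Fix $J\subseteq[m]$, and set $W=\sum_{i\in J}W_i$ and $U_g=\sum_{i\notin J}W_i^g$. Given $W$, the spaces $U_0,\ldots,U_N$ are exchangeable. Call $g$ \emph{essential} if $\dist(x,\sum_{g'\neq g}U_{g'})>2\dist(x,U_g)$ for some $x\in W$. Every essential index belongs to the set $\mathcal G$ of Lemma~\ref{lem:core}. Hence $0$ is essential with probability at most $2^{-m-3}$, and with probability at least $7/8$ it is essential for no $J$.

On this event let $x_i\in W_i$, $y=\sum_ix_i$ and $x_J=\sum_{i\in J}x_i$. Let $Q$ be the orthogonal projection onto $F^\perp$. As $y-x_J\in U_0$, we have $\|Qx_J\|\leq2\|y\|$ for every $J$. Therefore $\|\sum_i\pm Qx_i\|\leq4\|y\|$ for every choice of signs. Averaging the square over the signs gives $\sum_i\|Qx_i\|^2\leq16\|y\|^2$. By Fubini's theorem, some realisation of $F$ has the required property.
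\end{proof}

\begin{lemma}[Private noise]\label{lem:noise}
Let $\sigma=(50\sqrt{k\ell})^{-1}$. In either case of Theorem~\ref{thm:lower} there are orthonormal $w,e\in\R^d$ with the following property. Let $G_1,\ldots,G_n,G_+,G_-$ be independent of each other and of the matrices, with law $N(0,(I-ww^\top-ee^\top)/d)$. On an extended probability space there are independent standard normal variables $(Z_{ij})$ and a random element $\Xi$, independent of them, such that:
\begin{enumerate}[label=(\roman*)]
\item $\Xi$ determines all $A_iw$, $A_ie$ and $A_iG_\pm$, and in case (A) also the matrices $A_i$;
\item $\Xi$ determines vectors $\zeta_{ij}\in\R^k$ and an event $\Omega$ of probability at least $1/2$, on which
\[
A_iG_j=\sigma Z_{ij}A_iw+\zeta_{ij}\qquad\text{for all }i\in[m],\ j\in[n].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A centred Gaussian vector whose covariance dominates $LL^\top$ can be written as $LZ+\zeta$, with $Z$ standard normal and independent of $\zeta$. In each case we apply this fact conditionally on $\Omega$ and some further variables. Then $\Xi$ consists of those variables and $\zeta$. Outside $\Omega$ we take $Z$ independent of everything else.

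\emph{Case (A).} Let $W_i$ be the row space of $A_i$, take $F$ from Proposition~\ref{prop:subspaces}, and let $Q$ project onto $F^\perp$. Choose $d_0$ so that $\dim F\leq d/2$. Let $(w,e)$ be a uniformly random orthonormal pair in $F^\perp$, with $w=g/\|g\|$ for a standard Gaussian $g$ in $F^\perp$. For $d_0$ large enough, each of the following has probability at least $7/8$:
\begin{itemize}
\item $\|g\|^2\geq d/4$;
\item the projection of $g$ onto each $QW_i$ has norm at most $\sqrt k+\sqrt{2\log(8m)}\leq4\sqrt{k\ell}$;
\item the projections of $w$ and $e$ onto $\sum_iW_i$ have squared norms summing to at most $1/2$ (the sum has mean at most $4mk/d$).
\end{itemize}
Hence we can fix $(w,e)$ so that, on an event $\Omega$ of probability at least $1/2$ depending only on the matrices, all $x_i\in W_i$ and $y=\sum_ix_i$ satisfy
\[
\sum_i(w^\top x_i)^2\leq\frac{64k\ell}{d}\sum_i\|Qx_i\|^2\leq\frac{1024k\ell}{d}\|y\|^2\leq2048k\ell\cdot\frac{y^\top(I-ww^\top-ee^\top)y}{d}.
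\]
Taking $x_i=A_i^\top z_i$ shows that, given the matrices, the covariance of $(A_iG_j)_{i\in[m]}$ dominates that of $(\sigma Z_{ij}A_iw)_{i\in[m]}$. We condition on the matrices and on $G_\pm$, and decompose independently for each $j$.

\emph{Case (B).} Take any orthonormal $w,e$, and condition on the $n+2$ vectors $G_j,G_\pm$ and on all $A_iw,A_ie$. Let $\Sigma$ be the Gram matrix of the $n+2$ vectors. With probability at least $1-e^{-2}$, the square root of its least eigenvalue is at least $(\sqrt{d-2}-\sqrt{n+2}-2)/\sqrt d\geq1/2$ \citep[Theorem II.13]{ds}. With probability at least $3/4$ we have $\max_i\|A_iw\|\leq4\sqrt{k\ell}$. Let $\Omega$ be the intersection of these events. The images of the $n+2$ vectors under $A_i$ are conditionally centred Gaussian with covariance $\Sigma\otimes I_k$, independently over $i$. On $\Omega$ this covariance dominates $I/4$, while $\sigma^2\|A_iw\|^2\leq1/4$. The decomposition therefore applies, with the $A_iG_\pm$ left entirely in $\zeta$.
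\end{proof}

\subsection{A vote cannot distinguish two interlaced lattices}\label{sec:lattice}

Let $\T=\R/2\pi\Z$. A \emph{view} of $\omega\in\T^n$ with amplitude $s$ is the random vector
\[
O=(se^{\ii\omega_j}+Z_j)_{j\in[n]}\in\mathbb C^n,
\]
where the real and imaginary parts of the $Z_j$ are independent standard normal variables. Given $\omega$, suppose that $m$ voters receive independent views $O_1,\ldots,O_m$. Voter $i$ computes a real score $\pi_i(O_i)$ and a real vote $f_i(O_i)$. The voters are grouped as in Definition~\ref{def:ens}. Let $V_b$ be the vote of the winner of group $b$, and let $S=\sum_bV_b$. We write $\Prob_\omega$ and $\E_\omega$ when $\omega$ is fixed, and $\Prob_\nu$ when $\omega$ has law $\nu$. We write $\nu(h)$ for $\int h\,d\nu$.

Fix $M\in\N$ and $\omega^0\in\T^n$, let $\one=(1,\ldots,1)$, and define
\[
\Lambda_+=\omega^0+\tfrac{2\pi}M\Z^n,\qquad\Lambda_-=\Lambda_++\tfrac\pi M\one .
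\]
Let $\chi=\pm1$ on $\Lambda_\pm$. Let $\mu$ be the uniform distribution on $\Lambda_+\cup\Lambda_-$ and $\lambda$ the uniform distribution on $\T^n$.

\begin{prop}[Lattice lower bound]\label{prop:lattice}
There are absolute constants $c_0\in(0,1)$ and $C_0\geq2$ such that, if $0<s\leq c_0\ell^{-3/2}$ and $M\geq C_0(\ell^2+\log n)$, then $\Prob_\mu(\chi S\leq0)\geq c_0$ for all scores, votes and groups.
\end{prop}

Rotating all angles by $\pi/M$ exchanges the two lattices, so $\chi$ changes sign $2M$ times in a full turn. We show that the vote cannot change sign so often. Counting sign changes along a curve is a classical argument for polynomial threshold functions \citep{mp}, and \citet{kane} applied it to rotations in Gaussian space. To use it here we must deal with selection and with unbounded votes.

Say that $q:\T^n\to\R$ has \emph{rotational degree at most $D$} if, for each $\omega$, the map $t\mapsto q(\omega+t\one)$ is a trigonometric polynomial of degree at most $D$. The next lemma, proved in Appendix~\ref{app:group}, deals with selection.

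\begin{lemma}[Regularity of a group's vote]\label{lem:group}
For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that the following holds when $0<s\leq c_\delta\ell^{-3/2}$ and $M\geq C_\delta(\ell^2+\log n)$. Let $\varphi:\R\to[-1,1]$, let $b\in[B]$ and put $F(\omega)=\E_\omega\varphi(V_b)$.
\begin{enumerate}[label=(\alph*)]
\item There is $q$ of rotational degree at most $M/2$ with $\|F-q\|_{L^2(\mu)}\leq\delta/m$.
\item If $\varphi\geq0$, then $\|F-\lambda(F)\|_{L^2(\mu)}\leq\delta(\lambda(F)+1/m)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:lattice}]
Let $\epsilon=1/100$. We use Lemma~\ref{lem:group} with an absolute constant $\delta\leq\epsilon/2$, fixed in Step 4.

\emph{Step 1: choosing a scale.} Let $c_b$ be a median of $V_b$ under $\Prob_\lambda$ and put $U_b=V_b-c_b$. Let $t_*$ be the least $t\geq0$ with $\sum_b\Prob_\lambda(|U_b|>t)\leq\epsilon$, and put $J(\omega)=\sum_b\Prob_\omega(|U_b|>t_*)$. Lemma~\ref{lem:group}(b) gives $\mu(J)\leq\epsilon+\delta(\epsilon+1)\leq2\epsilon$.

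If $t_*=0$, then $S$ equals the constant $\sum_bc_b$ with $\Prob_\mu$-probability at least $1-2\epsilon$, so $\Prob_\mu(\chi S\leq0)\geq1/2-2\epsilon$. Otherwise rescale the votes so that $t_*=1$. Then
\begin{equation}\label{eq:scale}
\mu(J>1/2)\leq4\epsilon,\qquad\sum_b\Prob_\lambda(|U_b|\geq1)\geq\epsilon .
\end{equation}
Let $\bar U_b$ be $U_b$ clipped to $[-1,1]$, and define
\[
p(\omega)=\sum_b(c_b+\E_\omega\bar U_b),\qquad\varsigma^2(\omega)=\sum_b\Var_\omega(\bar U_b).
\]

\emph{Step 2: the clipped sum fluctuates.} Put $a_b=\Prob_\lambda(U_b\geq1)$ and suppose that $\sum_ba_b\geq\epsilon/2$. If not, the argument of this step applies to $-U_b$, by \eqref{eq:scale}. Call $b$ \emph{heavy} if $a_b\geq\epsilon/(4m)$. The heavy $a_b$ sum to at least $\epsilon/4$. Comparing two independent copies of $\bar U_b$ gives
\[
\Var_\omega(\bar U_b)\geq\Prob_\omega(U_b\geq1)\,\Prob_\omega(U_b\leq0).
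\]
For heavy $b$, Lemma~\ref{lem:group}(b) and Chebyshev's inequality show that the two factors are at least $a_b/2$ and $1/4$, outside a set of $\mu$-measure at most $C\delta^2$ with $C$ absolute. By Markov's inequality, outside a set of measure at most $2C\delta^2$, the heavy groups for which this fails carry at most half of the sum of the heavy $a_b$. Thus
\begin{equation}\label{eq:var}
\mu(\varsigma^2<\varsigma_0^2)\leq2C\delta^2,\qquad\text{where }\varsigma_0^2=\epsilon/64 .
\end{equation}

\emph{Step 3: $S$ falls on both sides of $p$.} Fix $\omega$ with $J\leq1/2$ and $\varsigma\geq\varsigma_0$. Under $\Prob_\omega$ the $U_b$ are independent, so $H=\sum_b(\bar U_b-\E_\omega\bar U_b)$ satisfies $\E_\omega H^4\leq3\varsigma^4+4\varsigma^2\leq K\varsigma^4$, with $K=3+4/\varsigma_0^2$. H\"older's inequality gives $\E_\omega H_+=\frac12\E_\omega|H|\geq\varsigma/(2\sqrt K)$. By the Paley--Zygmund inequality,
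\[
\Prob_\omega(H\geq h_0)\geq\frac1{16K},\qquad h_0:=\frac{\varsigma_0}{4\sqrt K}.
\]
The event $\{U_b\geq-1\text{ for all }b\}$ has probability at least $1/2$, and on it $S\geq p+H$. Both this event and $\{H\geq h_0\}$ are increasing in $(U_b)$, so they are positively correlated by Harris's inequality \citep[Theorem 2.15]{blm}. Together with the symmetric argument, this gives
\begin{equation}\label{eq:sides}
\Prob_\omega(S\geq p+h_0)\geq\frac1{32K},\qquad\Prob_\omega(S\leq p-h_0)\geq\frac1{32K}.
\end{equation}

\emph{Step 4: counting sign changes.} Summing Lemma~\ref{lem:group}(a) over the groups gives $q$ of rotational degree at most $M/2$ with $\|p-q\|_{L^2(\mu)}\leq\delta$. Call $\omega$ \emph{regular} if $J\leq1/2$, $\varsigma\geq\varsigma_0$ and $|p-q|<h_0$. By \eqref{eq:scale} and \eqref{eq:var}, the other points have $\mu$-measure at most $4\epsilon+2C\delta^2+\delta^2/h_0^2$. Fix $\delta$ so that this is at most $1/8$. By \eqref{eq:sides}, each regular $\omega$ with $\chi q\leq0$ has $\Prob_\omega(\chi S\leq0)\geq1/(32K)$.

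The set $\Lambda_+\cup\Lambda_-$ splits into cycles $\{\omega+(l\pi/M)\one:0\leq l<2M\}$, along which $\chi$ alternates. If $\chi q>0$ at two consecutive points, then $t\mapsto q(\omega+t\one)$ is not identically zero and vanishes strictly between them. It has at most $M$ zeros per period, so this happens for at most $M$ of the $2M$ consecutive pairs. Each point lies in two pairs, so $\chi q\leq0$ on at least a quarter of each cycle. Therefore $\Prob_\mu(\chi S\leq0)\geq(1/4-1/8)/(32K)$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:lower}}\label{sec:complete}

Take $\sigma,w,e$ from Lemma~\ref{lem:noise}, and let $G\sim N(0,(I-ww^\top-ee^\top)/d)$. Let $K_\rho\geq1$ be a bound on $\E(2+\|G\|)^\rho$ that does not depend on $d$. Set
\[
s=c_0\ell^{-3/2},\qquad M=\lceil C_0(\ell^2+\log n)\rceil,\qquad\Delta=\frac{s\sigma}2\Bigl(1-\cos\frac\pi M\Bigr),
\]
and put $R=\Delta^{-\gamma/(\gamma+\rho)}$ and $v=\Delta^\kappa/K_\rho$. Note that $(R\Delta)^\gamma=R^{-\rho}=\Delta^\kappa$.

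For $\chi\in\{-1,+1\}$ we define $P^\chi$ as follows. Draw independent uniform signs $Y$ and $T$. Draw an angle $\omega\in\T$ uniformly from $\frac{2\pi}M\Z$ if $Y=\chi T$, and uniformly from $\frac\pi M+\frac{2\pi}M\Z$ otherwise. With an independent $G$, put
\begin{equation}\label{eq:X}
X=R\bigl\{s\sigma Y(1-\cos\omega)\,w+Te+G\bigr\}.
\end{equation}
Independently, keep $(X,Y)$ with probability $v$, and otherwise replace it by $(w,+1)$.

\begin{lemma}\label{lem:member}
For both values of $\chi$, the distribution $P^\chi$ has zero Bayes risk and belongs to $\Pc(\Gamma,0)$.
\end{lemma}

\begin{proof}
For a point of the form \eqref{eq:X},
\[
Y(w+\chi\Delta e)^\top X=R\{s\sigma(1-\cos\omega)+\chi TY\Delta\}\geq R\Delta,
\]
because $s\sigma(1-\cos\omega)\geq2\Delta$ when $Y\neq\chi T$. Take $w_\circ=(w+\chi\Delta e)/\sqrt{1+\Delta^2}$ and $t_\circ=0$. Since $\Delta\leq1$, kept points are classified correctly with margin at least $R\Delta/\sqrt2$, and $(w,+1)$ with margin at least $1/\sqrt2$. Thus the Bayes risk is zero and the noise condition holds.

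The margin condition is trivial for $\xi\geq1/\sqrt2$, as $C_{\mathrm G}\geq2^{\gamma/2}$. For smaller $\xi$ the relevant mass is at most $v\one\{R\Delta\leq\sqrt2\xi\}\leq2^{\gamma/2}\xi^\gamma$. The moment condition is trivial for $t<1$. For $t\geq1$, Markov's inequality gives $P^\chi(\|X\|>t)\leq vR^\rho K_\rho t^{-\rho}=t^{-\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\chi$ be a uniform random sign and draw $\D$ from $P^\chi$. Consider the test points $X_\pm=R(\pm e+G_\pm)$, independent of the sample. They correspond to $\omega=0$ and $T=\pm1$. Their labels are $\pm\chi$, and each of these two components of $P^\chi$ has weight $v/(4M)$. Whatever the threshold, classifying both correctly forces $\chi(\hat S(X_+)-\hat S(X_-))>0$. Hence
\begin{equation}\label{eq:risk}
\E\,\Ex_{P^\chi}(\hat\phi)\geq\frac v{4M}\,\Prob\bigl(\chi\{\hat S(X_+)-\hat S(X_-)\}\leq0\bigr).
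\end{equation}

Let $(Y_j,T_j,\omega_j,G_j)$ be the variables that generate the $j$th sample point, before any replacement. Condition on the signs $(Y_j,T_j)_{j\in[n]}$, the set of kept points, the ensemble's seed, and the element $\Xi$ of Lemma~\ref{lem:noise}, and suppose that $\Omega$ occurs. These variables are jointly independent of $\chi$. Put $\omega_j^0=0$ if $Y_j=T_j$ and $\omega_j^0=\pi/M$ otherwise. Given $\chi$, the vector $(\omega_j)_{j\in[n]}$ is then uniform on $\Lambda_\chi$. For each kept point,
\[
A_iX_j=R\Bigl\{\sigma Y_j\bigl(s-[\,s\cos\omega_j-Y_jZ_{ij}\,]\bigr)A_iw+T_jA_ie+\zeta_{ij}\Bigr\},
\]
while each replaced point is compressed to $A_iw$. Only the terms in square brackets remain random. They are distributed as the real parts of $m$ independent views $O_1,\ldots,O_m$ with amplitude $s$. So the score $\pi_i$ and the difference $f_i=\hat f_i(A_iX_+)-\hat f_i(A_iX_-)$ are functions of $O_i$ alone. In case (B) this uses that the members are blind.

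With these votes, $S=\hat S(X_+)-\hat S(X_-)$. By Proposition~\ref{prop:lattice}, the probability in \eqref{eq:risk} is at least $c_0/2$. Finally, let $L=\log_+(mn)$. Then $M\leq CL^2$ and
\[
\Delta=s\sigma\sin^2\frac\pi{2M}\geq\frac{s\sigma}{M^2}\geq c\,k^{-1/2}L^{-6}.
\]
Hence $v/M\geq c\,k^{-\kappa/2}L^{-2-6\kappa}$, and the theorem follows.
\end{proof}

\section{Conclusions}

The compressibility term of \citet{rk} is defined through a single projection, yet its worst-case order limits every voting ensemble up to a power of $\log(mn)$. An ensemble of polynomial size may hold enough information to classify at a nearly optimal rate and still be unable to express it by a vote.

Two questions remain open. First, we have not determined the exact power of $\log m$. For $k=1$, Corollary~\ref{cor} places the logarithm of the required ensemble size between a small power of $n$ and $k_n$. Second, the only quantity that our ensembles fit jointly, beyond the selection within groups, is the threshold. Theorem~\ref{thm:lower} does not cover boosting, stacking, cross-validation between whole ensembles, or dependent projections. It would be interesting to know how much coordination between members is needed to make use of all $km$ measurements.

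\appendix

\section{Functions of a view}\label{app:view}

For bounded $g:\mathbb C^n\to\R$ let $H_sg(\omega)=\E_\omega g(O)$, where $O$ is a view with amplitude $s$.

\begin{lemma}\label{lem:view}
Let $0<s\leq1/3$, $|g|\leq1$ and $h=H_sg$.
\begin{enumerate}[label=(\alph*)]
\item $|\mu(h)-\lambda(h)|\leq2n2^{-M}$.
\item For each $D\in\N$ there is $q$ of rotational degree at most $D$ such that $\|h-q\|_{L^2(\lambda)}\leq2^{-D}$ and $h-q=H_sg'$ with $|g'|\leq2D+2$.
\item The $\E_\omega$-expectation of a $[-1,1]$-valued function of $r$ independent views equals $H_{s\sqrt r}g'$ for some $|g'|\leq1$. In particular, this applies to $h^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one coordinate, with $\omega$ uniform on $\T$, and write the view as $o=\varrho e^{\ii\beta}$. The angle $\beta$ is uniform and independent of $\varrho$. The likelihood ratio of the law of $o$ given $\omega$ to its marginal law is
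\[
\frac{e^{s\varrho\cos(\omega-\beta)}}{I_0(s\varrho)}=\sum_{a\in\Z}e^{\ii a\omega}\psi_a(o),\qquad\psi_a(o)=e^{-\ii a\beta}\frac{I_{|a|}(s\varrho)}{I_0(s\varrho)},
\]
where $I_a(x)=\sum_{l\geq0}(x/2)^{2l+a}/(l!(l+a)!)\leq I_0(x)(x/2)^a/a!$ is the modified Bessel function. The $\psi_a$ are orthogonal under the marginal law. For $a\geq1$ we have $\E|Z_1|^{2a}=2^aa!$, so Minkowski's inequality gives $\E\varrho^{2a}\leq8^aa!$. Therefore $\|\psi_a\|_2^2\leq(2s^2)^{|a|}\leq4^{-|a|}$.

(a) Averaging the likelihood ratio over a coset of $\frac{2\pi}M\Z$ removes all terms with $a\notin M\Z$. The resulting law is within $L^1$ distance $(2\sum_{l\geq1}4^{-lM})^{1/2}\leq2\cdot2^{-M}$ of the marginal law. Each of $\Lambda_\pm$ is a product of $n$ cosets, and $L^1$ distance is subadditive over products.

(b) The Fourier coefficient of $h$ at $a\in\Z^n$ is $\hat h(a)=\E_\lambda[g(O)\prod_j\psi_{a_j}(o_j)]$, where $O=(o_j)_j$. Bessel's inequality gives $\sum_a4^{\|a\|_1}|\hat h(a)|^2\leq1$. Put
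\[
q(\omega)=\frac1{2\pi}\int_0^{2\pi}h(\omega+t\one)\sum_{|l|\leq D}e^{\ii lt}\,dt .
\]
This function has rotational degree at most $D$ and retains exactly the coefficients with $|\sum_ja_j|\leq D$. So $\|h-q\|^2_{L^2(\lambda)}\leq4^{-D}$. The noise is rotation invariant, so $h(\cdot+t\one)=H_s[g(e^{\ii t}\,\cdot)]$. Thus $q$ is the image under $H_s$ of a function bounded by $2D+1$.

(c) The vector $\bar O=r^{-1/2}\sum_{l\leq r}O_l$ is a view with amplitude $s\sqrt r$. The residuals $O_l-r^{-1/2}\bar O$ are independent of $\bar O$, and their law does not depend on $\omega$. Integrating them out gives $g'$.
\end{proof}

We also use the standard Gaussian level-one inequality.

\begin{lemma}\label{lem:grad}
Let $Z$ be standard normal in $\R^{2n}$, let $0\leq g\leq1$, and put $h(u)=\E g(u+Z)$. For every unit vector $z$ and $\epsilon\in(0,1/2]$,
\[
|\partial_zh(u)|=|\E[g(u+Z)\,z^\top Z]|\leq\sqrt{2\log(1/\epsilon)}\,(h(u)+\epsilon).
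\]
\end{lemma}

\begin{proof}
We may assume $h=h(u)>0$. Jensen's inequality under the density $g(u+Z)/h$ gives $\exp(t\,\partial_zh/h)\leq e^{t^2/2}/h$ for all $t\in\R$. Hence $|\partial_zh|\leq h\sqrt{2\log(1/h)}$. This suffices when $h\geq\epsilon$. When $h<\epsilon$, use that $x\sqrt{\log(1/x)}$ increases on $(0,1/2]$.
\end{proof}

The map $\omega\mapsto u=(se^{\ii\omega_j})_j$ multiplies lengths by $s$. Gradient bounds in $u$ therefore give gradient bounds in $\omega$ with an extra factor $s$.

\section{Proof of Lemma \ref{lem:group}}\label{app:group}

Let $r=\max\{64,\lceil16\log(24m/\delta)\rceil\}$ and $p=2r+2$. Both are at most a multiple of $\ell$ depending on $\delta$. We take $c_\delta$ small enough that $s\sqrt p\leq1/3$, so that Lemma~\ref{lem:view} applies at all amplitudes used below. We shall decrease $c_\delta$ and increase $C_\delta$ finitely many times.

Write $I=I_b$ and $\varphi_i=\varphi\circ f_i$, and order the pairs $(\text{score},\text{index})$ lexicographically. Let $h_{il}(o,\omega)$ be the $\Prob_\omega$-probability that $(\pi_l(O_l),l)$ exceeds $(\pi_i(o),i)$. Then
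\begin{equation}\label{eq:F}
F(\omega)=\sum_{i\in I}\E_\omega[\varphi_i(O_i)K_i(O_i,\omega)],\qquad K_i=\prod_{l\in I\setminus\{i\}}(1-h_{il}).
\end{equation}

\emph{Step 1: reduction to $r$ views.} We claim that there is $F^\flat=H_{s\sqrt r}g$ with $|g|\leq m^r$ and
\begin{equation}\label{eq:flat}
\|F-F^\flat\|_{L^2(\nu)}\leq\frac\delta{8m}\qquad\text{for }\nu\in\{\lambda,\mu\}.
\end{equation}
If $|I|\leq r$, take $F^\flat=F$ by Lemma~\ref{lem:view}(c). Suppose $|I|>r$. The sum over $i\in I$ of the $\Prob_\lambda$-laws of $(\pi_i(O_i),i)$ has total mass $|I|$ and atoms of mass at most one. So some upper set of the order has mass $N_0\in[r/8,r/8+1]$. Say that a voter \emph{passes} if its pair lies in this set, and put $N(\omega)=\sum_{i\in I}\Prob_\omega(i\text{ passes})$. Then $\lambda(N)=N_0\geq8$, and $N=mH_sg_0$ with $0\leq g_0\leq1$.

We first show that $N$ is concentrated. By Lemma~\ref{lem:grad} with $\epsilon=1/m$, the function $\log(N+1)$ is $\beta$-Lipschitz on $\T^n$, where $\beta=s\sqrt{2\ell}$. The measure $\lambda$ is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian measure. Hence $X=\log(N+1)-\lambda(\log(N+1))$ satisfies $\lambda(e^{tX})\leq e^{\pi\beta^2t^2}$ for all $t$ \citep[Theorem 5.5]{blm}. When $\beta^2r\leq1$ it follows that
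\[
\|e^X-1\|_{L^p(\lambda)}\leq\|X\|_{L^{2p}(\lambda)}\|e^{|X|}\|_{L^{2p}(\lambda)}\leq C\beta\sqrt r .
\]
Jensen's inequality gives $\exp\lambda(\log(N+1))\leq N_0+1$. So, for small $c_\delta$,
\[
\|N-N_0\|_{L^p(\lambda)}\leq2C\beta\sqrt r\,(N_0+1)\leq N_0/8.
\]
By Lemma~\ref{lem:view}(a,c), the integrals of $(N-N_0)^p$ under $\mu$ and $\lambda$ differ by at most $2nm^p2^{-M}$, which is at most $1$ for large $C_\delta$. Therefore
\begin{equation}\label{eq:N}
\|N-N_0\|_{L^p(\nu)}\leq N_0/4\qquad\text{for }\nu\in\{\lambda,\mu\}.
\end{equation}

Now define
\[
F^\flat(\omega)=\sum_{i\in I}\ \sum_{J\subseteq I\setminus\{i\},\,|J|<r}(-1)^{|J|}\,\E_\omega\Bigl[\varphi_i(O_i)\one\{i\text{ passes}\}\prod_{l\in J}h_{il}(O_i,\omega)\Bigr].
\]
There are at most $m^r$ terms, and each is the expectation of a $[-1,1]$-valued function of at most $r$ views. By Lemma~\ref{lem:view}(c), $F^\flat$ has the required form.

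The winner fails to pass only if nobody passes, which has probability at most $e^{-N}$. If $i$ passes, then so does anyone who beats $i$, so $\sum_lh_{il}\leq N$. By the Bonferroni inequalities, truncating the expansion of $K_i$ at $|J|<r$ then causes an error of at most $N^r/r!$. Thus
\[
|F-F^\flat|\leq e^{-N}+N^{r+1}/r! .
\]
By \eqref{eq:N}, $\nu(N<N_0/2)\leq2^{-p}$, so $\|e^{-N}\|_{L^2(\nu)}\leq e^{-r/16}+2^{-r-1}$. Also $\|N\|_{L^p(\nu)}\leq5N_0/4\leq45r/256<r/(2e)$, so $\|N^{r+1}/r!\|_{L^2(\nu)}\leq r2^{-r}$. The total is at most $3e^{-r/16}\leq\delta/(8m)$, which proves \eqref{eq:flat}.

\emph{Step 2: part (a).} Apply Lemma~\ref{lem:view}(b) to $m^{-r}F^\flat$ with $D=\lfloor M/2\rfloor$, and multiply by $m^r$ to obtain $q$. Parts (a) and (c) of that lemma, applied to $(F^\flat-q)^2$, give
\[
\|F^\flat-q\|_{L^2(\mu)}^2\leq m^{2r}\bigl\{4^{-D}+(M+2)^2\,2n2^{-M}\bigr\}.
\]
Since $r\log m$ is at most a multiple of $\ell^2$, the right-hand side is at most $(\delta/(2m))^2$ for large $C_\delta$. Together with \eqref{eq:flat} this proves (a).

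\emph{Step 3: part (b).} Let $\varphi\geq0$, $\epsilon=1/(4m^3)$ and $a=\sqrt{2\log(1/\epsilon)}\in[1,3\sqrt\ell]$. Regard \eqref{eq:F} as a function of the common mean $u\in\R^{2n}$ of the views, and let a prime denote the derivative in a unit direction $z$. Applying Lemma~\ref{lem:grad} to both $h_{il}$ and $y=1-h_{il}$ gives
\[
|h_{il}'|\leq a(\min\{y,1-y\}+\epsilon)\leq a(2y\log(1/y)+\epsilon).
\]
By the product rule and the inequality $x\log(1/x)\leq x\log(1/\epsilon)+\epsilon$,
\[
|K_i'|\leq a\{2K_i\log(1/K_i)+m\epsilon\}\leq a\{a^2K_i+(m+2)\epsilon\}.
\]
Differentiating \eqref{eq:F} gives $F'=\sum_i\E[\varphi_iK_i\,z^\top(O_i-u)]+\sum_i\E[\varphi_iK_i']$. We bound the first sum by Lemma~\ref{lem:grad} with $g=\varphi_iK_i(\cdot,u)$, and the second by the last display. This yields
\[
|F'|\leq a(F+m\epsilon)+a^3F+am(m+2)\epsilon\leq2a^3(F+1/m).
\]
The Poincar\'e inequality on $\T^n$ now gives
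\[
\|F-\lambda(F)\|_{L^2(\lambda)}\leq2sa^3\bigl(\|F-\lambda(F)\|_{L^2(\lambda)}+\lambda(F)+1/m\bigr).
\]
For small $c_\delta$ we have $2sa^3\leq\delta/5$, and so $\|F-\lambda(F)\|_{L^2(\lambda)}\leq\frac\delta4(\lambda(F)+1/m)$.

Finally, by Lemma~\ref{lem:view}(a,c), the integrals of $(F^\flat-\lambda(F))^2$ under $\mu$ and $\lambda$ differ by at most $(m^r+1)^2\,2n2^{-M}$, which is at most $(\delta/(2m))^2$ for large $C_\delta$. Using \eqref{eq:flat} once for each measure,
\[
\|F-\lambda(F)\|_{L^2(\mu)}\leq\frac\delta4\Bigl(\lambda(F)+\frac1m\Bigr)+2\cdot\frac\delta{8m}+\frac\delta{2m}\leq\delta\Bigl(\lambda(F)+\frac1m\Bigr).
\]
This proves (b). \qed

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2004)]{ahv} Agarwal, P.~K., Har-Peled, S., and Varadarajan, K.~R. (2004). Approximating extent measures of points. \emph{Journal of the ACM}, 51(4).

\bibitem[Ben-David et~al.(2002)]{bes} Ben-David, S., Eiron, N., and Simon, H.~U. (2002). Limitations of learning via embeddings in Euclidean half spaces. \emph{Journal of Machine Learning Research}, 3.

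\bibitem[Bindua et~al.(2026)]{bhkr} Bindua, R., Hatami, H., Karimi, H., and Robere, R. (2026). Lower bounds for approximate sign rank. arXiv:2605.01038.

\bibitem[Boucheron et~al.(2005)]{bbl} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9.

\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cannings and Samworth(2017)]{cs} Cannings, T.~I. and Samworth, R.~J. (2017). Random-projection ensemble classification. \emph{Journal of the Royal Statistical Society, Series B}, 79(4).

\bibitem[Dagan and Feldman(2020)]{df} Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. In \emph{STOC}.

\bibitem[Davidson and Szarek(2001)]{ds} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1.

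\bibitem[Diakonikolas et~al.(2025)]{dklp} Diakonikolas, I., Kane, D.~M., Liu, S., and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.

\bibitem[Durrant and Kab\'an(2015)]{durrant} Durrant, R.~J. and Kab\'an, A. (2015). Random projections as regularizers: learning a linear discriminant from fewer observations than dimensions. \emph{Machine Learning}, 99(2).

\bibitem[Ho(1998)]{ho} Ho, T.~K. (1998). The random subspace method for constructing decision forests. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 20(8).

\bibitem[Ihringer and Kupavskii(2025)]{ik} Ihringer, F. and Kupavskii, A. (2025). The Erd\H{o}s--Rado sunflower problem for vector spaces. arXiv:2505.03671.

\bibitem[Kab\'an(2017)]{kaban} Kab\'an, A. (2017). On compressive ensemble induced regularisation: how close is the finite ensemble precision matrix to the infinite ensemble? In \emph{ALT}, PMLR 76.

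\bibitem[Kane(2011)]{kane} Kane, D.~M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Computational Complexity}, 20(2).

\bibitem[Langford and Shawe-Taylor(2002)]{lst} Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes and margins. In \emph{NIPS}.

\bibitem[Lopes(2020)]{lopes} Lopes, M.~E. (2020). Estimating a sharp convergence bound for randomized ensembles. \emph{Journal of Statistical Planning and Inference}, 204.

\bibitem[Minsky and Papert(1969)]{mp} Minsky, M. and Papert, S. (1969). \emph{Perceptrons}. MIT Press.

\bibitem[Reeve and Kab\'an(2021)]{rk} Reeve, H.~W.~J. and Kab\'an, A. (2021). Statistical optimality conditions for compressive ensembles. arXiv:2106.01092.

\bibitem[Sao(2026)]{sao} Sao, P. (2026). Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155.

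\bibitem[Tsybakov(2004)]{tsybakov} Tsybakov, A.~B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics}, 32(1).

\end{thebibliography}

\end{document}
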